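# Generating Connected Manifolds with Continuous Normalizing Flow: Straight Trajectories Fail and Parabolas Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the polynomial degree that the trajectories of a continuous normalizing flow (CNF) need when the data do not fill the space. Straight trajectories are widely regarded as sufficient, because infinitely many straight flows join any two positive densities. We prove that this fails for connected data. For every ambient dimension $D\ge2$ and every intrinsic dimension, there is a smoothly embedded ball onto which **every** straight flow is discontinuous, whether or not it comes from optimal transport. We then prove that one more degree removes the obstruction. For $D\ge4$, every positive Lipschitz density on **any** compact connected smooth manifold or domain is generated exactly from a cube by a flow with parabolic trajectories and a Lipschitz generator. The least sufficient degree is therefore exactly two for all $D\ge4$. In the plane, no finite degree suffices.

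## 1 Introduction

A continuous normalizing flow (Chen et al. 2018; Grathwohl et al. 2019) turns noise into data by solving an ordinary differential equation. Winding trajectories are expensive to follow, so many training methods straighten them.

Trajectory Polynomial Regularization (TPR) of Huang and Yeh (2021) offers a wider choice. It penalizes the distance from each trajectory to a polynomial of degree $d$. Huang and Yeh argue that $d=1$ already costs nothing, since infinitely many straight flows connect two everywhere positive densities when $D>1$. They leave open whether a neural network can approach these solutions.

However, data usually lie on or near a curved set. Optimal transport onto such a set can be discontinuous. One might hope that another of the infinitely many straight flows is regular, and if none is, that a higher degree helps.

We show that the first hope is false and the second is true. Some targets with no holes and no separated modes make all straight flows discontinuous. After smoothing such a target with noise of size $\sigma$, every straight flow has Lipschitz constant at least $e^{c/\sigma^2}$. With parabolas and $D\ge4$, every connected smooth support can be reached from a cube, regardless of its dimension, curvature or topology.

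Section 2 gives definitions and related work. Section 3 states the theorems and explains the ideas behind them. Section 4 applies them to density estimation and to decoders. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Background

A CNF moves a sample $x$ of a base distribution $\nu$ along
$$\frac{dy}{dt}=v(y,t),\qquad y(0)=x .$$
We write $\Phi_t(x)=y(t)$, with noise at $t=0$ and data at $t=1$. Throughout, $v$ is continuous on $\mathbb R^D\times[0,1)$ and locally Lipschitz in $y$. Its Lipschitz constant may blow up as $t\to1$. Otherwise no flow could change the dimension or the topology of the support.

We say that $v$ is a **flow of degree $d$ from $\nu$ to $\mu$** if

- $t\mapsto\Phi_t(x)$ is a polynomial of degree at most $d$ for every $x$ in the support of $\nu$, and
- the **generator** $T=\Phi_1$ satisfies $T_\#\nu=\mu$.

The TPR loss $L_p^{(d)}$ is the expected mean squared residual of a degree $d$ fit to a trajectory at $n\ge d+2$ times. Two of the times are $0$ and $1$, and the others are uniform. It vanishes exactly when the first condition holds.

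For $t<1$, the map $\Phi_t$ is injective and locally Lipschitz. By Lagrange interpolation, $T$ is a linear combination of $d+1$ such maps, so it is also locally Lipschitz. We call a map $T$ **straight** if $x\mapsto x+\tau T(x)$ is injective for all $\tau\ge0$. The generator of a flow of degree one is thus continuous and straight.

We write $W_1$ for the Wasserstein distance and $\Delta$ for the difference of a quantity between two points. The symbols $\lesssim$ and $\asymp$ hide positive constants.

### 2.2 Related work

Straight trajectories are encouraged by transport costs (Finlay et al. 2020; Onken et al. 2021) and by rectification (Liu, Gong, and Liu 2023). Kelly et al. (2020) penalize higher time derivatives. Huang and Yeh (2021) construct straight flows from triangular maps. Marzouk, Ren, and Zech (2025) prove regularity and neural approximation bounds for such flows, assuming that both supports are convex. We drop the convexity of the data support.

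Caffarelli (1992) showed that optimal transport onto a nonconvex domain can be discontinuous. Chodosh et al. (2015) give a curvature criterion for this in the plane, and McCann and Rakshit (2026) study the discontinuity set. These are the closest results to our lower bound. They concern the optimal map, whereas ours covers every straight map.

Tsimpos, Sharp, and Marzouk (2026) rule out straight flows induced by processes with independent endpoints when the modes are well separated. Cornish et al. (2020) and Salmona et al. (2022) obtain Lipschitz lower bounds from mismatched topology and from separated modes. Our targets are balls, and they do have Lipschitz generators.

Our proofs use several known ideas. Moving each level set with its own velocity is familiar from scalar conservation laws (Lions, Perthame, and Tadmor 1994; Silvestre 2019). A connected manifold can be cut open to a cell (Brown 1962). Slicing a measure along a curve occurs in multi- to one-dimensional transport (Chiappori, McCann, and Pass 2017). A Bézier curve with extreme weights follows its control polygon (García-Puente, Sottile, and Zhu 2011). To our knowledge, neither the obstruction for all straight maps nor the parabolic construction has appeared before.

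## 3 Method

We begin with straight trajectories. The first theorem covers both Gaussian and uniform base distributions.

**Theorem 1.** *Let $D\ge2$ and $1\le k\le D$. Let $\nu$ have a positive continuous density on an open convex set $\Omega\subset\mathbb R^D$. There is a smoothly embedded closed $k$-dimensional ball $M\subset\mathbb R^D$ whose uniform distribution $\mu$ is not $T_\#\nu$ for any continuous straight map $T$ on $\Omega$. Moreover, there is $c>0$ such that every straight $K$-Lipschitz map with $K\ge1$ satisfies*
$$W_1(T_\#\nu,\mu)\ge cK^{-D}.$$
*The same $M$ and $c$ work for all rotations of $\nu$.*

The idea is to take a thin winding $M$ and label each latent point by its destination along $M$. Points with a common label form a wall that moves with a nearly constant velocity. No trajectory crosses it. By following one wall forward in time and a lower wall backward, we can move through latent space while keeping a lower bound on the label. If $M$ winds enough, such moves lead from a high label to a low one, which is a contradiction.

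Our main theorem shows that parabolas meet no such obstruction.

**Theorem 2.** *Let $D\ge4$. Let $M\subset\mathbb R^D$ be a compact connected smooth submanifold of dimension $1\le k\le D$, with or without boundary. Let $\mu$ have a positive Lipschitz density on $M$, and let $\nu$ have a positive Lipschitz density on a closed cube. After an arbitrarily small rotation of $\nu$, there is a flow of degree two from $\nu$ to $\mu$. Its generator is Lipschitz, and for some $K$,*
$$|v|\le K,\qquad \operatorname{Lip}v(\cdot,t)\le\frac{K}{(1-t)^{j}},\tag{1}$$
*where $j=1$ if $k\ne2$ and $j=2$ if $k=2$.*

Connectedness is necessary, because the generator is continuous. When $k<D$, the order $1/(1-t)$ cannot be improved by any bounded field. Indeed, the image of the cube at time $t$ has volume $O((1-t)^{D-k})$. Grönwall's inequality then forces $\int_0^t\operatorname{Lip}v$ to diverge at least logarithmically.

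The construction is easiest to describe from data to noise.

1. Wind a curve through $M$, and cut $M$ into slices by assigning each point to its nearest point on the curve.
2. Pull the slices apart along straight lines. When $D\ge4$, their velocities can be chosen so that no slices collide and the curve becomes a graph over one coordinate axis.
3. Move a thin tube around this graph to the cube, again along straight lines.

A single quadratic polynomial performs both motions.

The restriction on the dimension cannot simply be removed.

**Theorem 3.** *Let $D=2$. For every $d$ and each $k\in\{1,2\}$, there is a smoothly embedded closed $k$-dimensional ball $M$ such that no flow of degree $d$ carries a distribution with convex support to one with support $M$.*

The least degree that suffices for all the targets in Theorem 2 is therefore as follows. The case $D=1$ is the monotone rearrangement.

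| Ambient dimension $D$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| Least sufficient degree | $1$ | none | at least $2$, not determined | $2$ |

## 4 Applications

### 4.1 Density estimation

We first ask whether TPR harms the fit when the Lipschitz constant of the field is limited. We measure the fit by $W_1$, since the data may be singular. Let $\mathcal V_K$ be the set of fields that satisfy (1) with $j=2$.

**Corollary 4.** *Let $D\ge4$ and $1\le k\le D$. There are uniform distributions $\nu$ on a cube and $\mu$ on a smoothly embedded $k$-dimensional ball such that, for every $\alpha>0$,*
$$\inf_{v\in\mathcal V_K}\Big[W_1\big((\Phi_1)_\#\nu,\mu\big)+\alpha L_p^{(d)}(v)\Big]$$
*is positive for every $K$ when $d=1$. When $d=2$, it is zero and is attained for all large $K$.*

Adding noise returns us to the positive densities of Huang and Yeh. Their infinitely many solutions are then all steep.

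**Corollary 5.** *Let $\nu$ and $\mu$ be as in Theorem 1. There is $c>0$ such that, for all small $\sigma$, every flow of degree one from $\nu$ to $\mu*\mathcal N(0,\sigma^2I)$ has $\operatorname{Lip}v(\cdot,0)\ge e^{c/\sigma^2}$.*

For a Gaussian base, the obstruction is not confined to specially built examples.

**Proposition 6.** *Let $\nu=\mathcal N(0,I_D)$ and $D\ge2$.*

*(a) Let $\mu$ have a positive continuous density on a smooth embedded arc or closed curve $g$. A flow of degree one from $\nu$ to $\mu$ exists if and only if $\langle e,g'\rangle\ge0$ everywhere for some $e\ne0$. For a closed curve, this means that it lies in a hyperplane.*

*(b) Among compact connected sets with the Hausdorff metric, there is an open dense family of sets that are not the support of $T_\#\nu$ for any continuous straight $T$.*

Theorem 2 applies to a Gaussian truncated to a cube of any half-width $w\ge1$. The Lipschitz constant of the generator is then bounded independently of $w$, although the constant $K$ in (1) may depend on $w$.

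### 4.2 Variational autoencoder (VAE)

In a VAE, a decoder with few latent variables is already given. If the ambient dimension is large enough, this very decoder is the endpoint of a parabolic flow. It need not be injective.

**Proposition 7.** *Let $G:[0,1]^m\to\mathbb R^D$ be Lipschitz, with values in a compact smooth $k$-dimensional submanifold, and let $D\ge m+2k+1$. For almost every rotation $O$, there is a flow of degree two from the uniform distribution on $[0,1]^D$ whose generator is $x\mapsto OG(x_1,\dots,x_m)$. It satisfies (1) with $j=2$.*

## 5 Conclusion

We have shown that straightness can force a generator to be discontinuous even when the data lie on a ball. For $D\ge4$, parabolas reach every connected smooth support. Degree two is thus the smallest degree at which TPR excludes none of these targets.

The case $D=3$ remains open, as does an exact version of Theorem 2 for an untruncated Gaussian. The constants in Theorem 2 are not explicit and can be very large. Our results concern expressive power, and they do not bound training time or the number of solver steps.

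## A Proofs

### A.1 Proof of Theorem 1

Let $T$ be a continuous straight map on an open set $\Omega'$, and let $f:\Omega'\to\mathbb R$ be continuous. We call $(s,a)\in\mathbb R\times\mathbb R^D$ a **$\rho$-gate** if, for some $h>0$, we have $|T-a|\le\rho$ on the band $\{s\le f\le s+h\}$.

Vectors $w_1,\dots,w_l$ *positively span* $\mathbb R^D$ if every vector is a nonnegative combination of them. Expressing each $\pm e_i$ in this way gives continuous functions $\tau_i\ge0$ and a constant $\Lambda$ such that
$$\sum_i\tau_i(z)w_i=z,\qquad\sum_i\tau_i(z)\le\Lambda|z|.\tag{2}$$

**Lemma 1.** *Let $|T|\le B$. Let $(s_i,a_i)$, $1\le i\le2l$, be $\rho$-gates with $s_1\ge\dots\ge s_{2l}$ and $|a_i|\le B$. Assume that $w_i=a_{2i-1}-a_{2i}$ satisfy (2), and that $\rho\le\min(B,1/(4\Lambda))$. If $f(x)\ge s_1$ and $\Omega'$ contains the closed ball of radius $10B\Lambda|x'-x|$ about $x$, then $f(x')\ge s_{2l}$.*

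*Proof.* Put $\tau^*=2\Lambda|x'-x|$ and $\mathcal C=\{|y-x|\le4B\tau^*\}\times[0,\tau^*]$. For $(y,\tau)\in\mathcal C$, Brouwer's theorem on the ball of radius $B\tau$ about $y$ gives a solution $X$ of $X+\tau T(X)=y$. It is unique by straightness, and hence continuous in $(y,\tau)$ by compactness. Set $u=T\circ X$ and $F=f\circ X$.

For a gate $(s,a)$, let $u^a$ be the projection of $u$ onto the closed ball of radius $\rho$ about $a$. Consider an Euler step
$$(y,\tau)\mapsto\big(y+\sigma u^a(y,\tau),\ \tau+\sigma\big)$$
inside $\mathcal C$, with $\sigma$ of either sign. For small $|\sigma|$, it preserves the inequality $F\ge s$:

- If $s\le F\le s+h$ at the start, then $u^a=u$. So $X$ and $F$ do not change.
- If $F>s+h$, the claim follows from the uniform continuity of $F$.

Let $|z|\le2|x'-x|$ and start at $(x,0)$. For $i=1,\dots,l$, go from time $0$ to time $\tau_i(z)$ using gate $2i-1$, and return to time $0$ using gate $2i$. Use the same large number of equal Euler steps on every leg and for every $z$. Speeds are at most $2B$, so the path stays in $\mathcal C$.

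The endpoint $\Psi(z)$ is continuous in $z$, and it satisfies
$$f(\Psi(z))\ge s_{2l},\qquad|\Psi(z)-x-z|\le2\rho\Lambda|z|\le|z|/2 .$$
Thus $z\mapsto z+x'-\Psi(z)$ maps the ball $|z|\le2|x'-x|$ into itself. At a fixed point, $\Psi(z)=x'$. ∎

**Construction of the target.** Choose a compact convex set $\Omega_0\subset\Omega$ with $\nu(\Omega_0)>7/8$. Choose $r_0>0$ so that its closed $r_0$-neighborhood $\Omega_1$ lies in $\Omega$.

Call the list
$$e_1,-e_1,-e_1,e_1,\ \dots,\ e_D,-e_D,-e_D,e_D$$
a *round*. Its paired differences are the vectors $\pm2e_i$, which satisfy (2) with $\Lambda=\sqrt D/2$. Put $B=2$ and $\rho=1/(4\Lambda)$. Fix an integer $n\ge20B\Lambda\operatorname{diam}(\Omega_0)/r_0$.

Take a smooth closed curve on the unit sphere through all the points $\pm e_i$. Run around it many times, and perturb the result to an embedded unit-speed arc $g:[0,L]\to\mathbb R^D$. In the plane, this is a spiral. With enough laps, there are decreasing parameters in $(L/3,2L/3)$ at which $g$ is within $\rho/3$ of the entries of $n$ successive rounds.

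Choose $r\le\rho/3$ so small that the nearest parameter $\pi(y)$ is unique and continuous on the open $r$-neighborhood $\mathcal T$ of the arc. Let $M$ be a thin $k$-dimensional tube along $g$, with rounded ends, that lies within $r/2$ of the arc. For $k=1$, take the arc itself. If $M$ is thin enough, $\mu$ gives mass more than $1/4$ to each of the open sets $\{\pi>2L/3\}$ and $\{\pi<L/3\}$. So there is $c_0>0$ such that every distribution within $W_1$-distance $c_0$ of $\mu$ gives each of them mass more than $1/8$.

**The obstruction.** We claim that every continuous straight $T$ satisfies
$$W_1(T_\#\nu,\mu)\ge c_0\quad\text{or}\quad\operatorname{dist}(T(x_0),M)\ge r/2\ \text{ for some }x_0\in\Omega_1.\tag{3}$$

Suppose that both fail. Then $T(\Omega_1)\subset\mathcal T$, so $f=\pi\circ T$ is continuous on $\Omega_1$. There are $x^+,x^-\in\Omega_0$ with $f(x^+)>2L/3$ and $f(x^-)<L/3$. Each chosen parameter, together with its entry, is a $\rho$-gate with $h=\rho/3$.

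Divide the segment from $x^+$ to $x^-$ into $n$ equal parts. Apply Lemma 1 on the interior of $\Omega_1$ to each part in turn, using one round each time. This gives $f(x^-)\ge L/3$, a contradiction.

Either alternative in (3) implies $T_\#\nu\ne\mu$. Now let $T$ be $K$-Lipschitz with $K\ge1$, and suppose that the second alternative holds. Then $\operatorname{dist}(T,M)\ge r/4$ at all points of $\Omega_1$ within $r/(4K)$ of $x_0$. The density of $\nu$ is bounded below on the convex body $\Omega_1$, so
$$\nu\{\operatorname{dist}(T,M)\ge r/4\}\gtrsim K^{-D}.\tag{4}$$
Since $W_1(T_\#\nu,\mu)\ge\int\operatorname{dist}(T,M)\,d\nu$, the stated bound follows. Rotating $\nu$ changes none of the constants. ∎

### A.2 Proof of Theorem 2

We first give a criterion for assembling a parabolic flow. It involves the following objects.

- A product of boxes $Z=S\times U\subset\mathbb R^m\times\mathbb R^{D-m}$, with points $z=(s,u)$.
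- A positive Lipschitz probability density $q$ on $Z$, and a Lipschitz map $G:Z\to\mathbb R^D$.
- A smooth map $p:\mathbb R^m\to\mathbb R^D$ whose first $m$ coordinates are $\varepsilon s$, where $\varepsilon>0$.
- Linear maps $a_s:\mathbb R^{D-m}\to\mathbb R^m$ that are Lipschitz in $s$.

Put
$$A_su=(0,u)+Dp(s)\,a_su .$$

**Lemma 2.** *Assume the following for all pairs $(s,u),(s',u')\in Z$.*

*(A) If $s\ne s'$, there is a vector $n$ with $|n|\lesssim1$ such that*
$$\langle\Delta G,n\rangle\ge0,\qquad\langle\Delta p,n\rangle\gtrsim|\Delta s|,\qquad|\langle A_su,n\rangle|+|\langle A_{s'}u',n\rangle|\lesssim|\Delta s| .$$

*(B) If $s=s'$, then $|\Delta G+\lambda A_s\Delta u|\gtrsim\lambda|\Delta u|$ for all $\lambda\ge0$.*

*Let $\nu$ have a positive Lipschitz density on a cube $Q$ parallel to the axes. Let $R:Q\to Z$ be the increasing triangular (Knothe–Rosenblatt) map from $\nu$ to $q$. Then there is a flow of degree two with generator $G\circ R$ that satisfies (1) with $j=2$. We may take $j=1$ if, in addition,*

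*(C) $\langle\Delta G,n\rangle\gtrsim|\Delta s|$ whenever $|\Delta s|$ is sufficiently small.*

*Proof.* The conditional distribution functions of a positive Lipschitz density on a box are jointly Lipschitz, with slope bounded below in their last variable. Hence $R$ is bi-Lipschitz. Its component $R_i$ depends only on $x_{\le i}$ and increases in $x_i$ with slope bounded below. The upper Lipschitz bound and the lower slope bound hold uniformly for convex combinations of $R$ and the identity. Induction on $i$ then gives
$$|\alpha\,\Delta x_{\le i}+\alpha'\Delta R_{\le i}|\gtrsim(\alpha+\alpha')|\Delta x_{\le i}|\qquad(\alpha,\alpha'\ge0).\tag{5}$$

Write $z=(s,u)=R(x)$. For a small $\eta>0$ and a large $\kappa$, define
$$W=p(s)+\eta A_su,\qquad\Phi_t(x)=(1-t)^2x+\kappa t(1-t)\,W+t^2G .$$
Denote the three coefficients by $\alpha,\beta,\gamma$.

**The first motion.** Let $E=|\alpha\Delta x+\beta\Delta W|$. The constants in this step do not depend on $\eta$. With $\sigma=s+\eta a_su$, Taylor's formula gives
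$$W=p(\sigma)+\eta(0,u)+\eta^2\omega(z),$$
where $\omega$ is Lipschitz uniformly in $\eta\le1$. The first $m$ coordinates of $W$ are exactly $\varepsilon\sigma$, so
$$|\alpha\Delta x_{\le m}+\beta\varepsilon\Delta\sigma|\le E .$$

Since $\Delta\sigma=\Delta s+O(\eta|\Delta x|)$, inequality (5) gives $(\alpha+\beta)|\Delta x_{\le m}|\lesssim E+\beta\eta|\Delta x|$. It follows that
$$\beta|\Delta s|\lesssim E+\beta\eta|\Delta x|,\qquad\beta|\Delta\sigma|\lesssim E+\alpha|\Delta x_{\le m}|\lesssim E+\alpha\eta|\Delta x| .$$
Therefore
$$|\alpha\Delta x+\beta\eta\Delta z|\le E+\beta|\Delta p(\sigma)|+\beta\eta|\Delta s|+\beta\eta^2|\Delta\omega|\lesssim E+\eta(\alpha+\beta\eta)|\Delta x| .$$
By (5), the left side is $\gtrsim(\alpha+\beta\eta)|\Delta x|$. For small $\eta$, we conclude that
$$|\alpha\Delta x+\beta\Delta W|\gtrsim(\alpha+\beta\eta)|\Delta x|.\tag{6}$$

**The second motion.** Now let $E=|\Delta G+\lambda\Delta W|$ with $\lambda>0$. Pair with $n$ and use (A). For small $\eta$, this gives
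$$\langle\Delta G,n\rangle+\lambda|\Delta s|\lesssim E .$$
Fix $\eta$ from now on.

Replacing $s'$ by $s$ changes $G+\lambda W$ by $O((1+\lambda)|\Delta s|)$. So (B) gives $\lambda|\Delta u|\lesssim E+(1+\lambda)|\Delta s|$. Together, the two estimates yield
$$|\Delta G+\lambda\Delta W|\gtrsim\frac{\lambda^2}{1+\lambda}|\Delta x|.\tag{7}$$

Under (C), the right side improves to $\lambda|\Delta x|$. For small $|\Delta s|$, this is because $(1+\lambda)|\Delta s|\lesssim E$. For the other pairs, $E\gtrsim\lambda\gtrsim\lambda|\Delta x|$.

**Joining the motions.** For $t\le1/2$, we have $\gamma\le\beta/\kappa$. If $\kappa$ is large, (6) absorbs the term $\gamma\Delta G$. So $|\Delta\Phi_t|\gtrsim|\Delta x|$.

For $1/2\le t<1$, inequality (7) with $\lambda=\beta/\gamma$ gives
$$|\beta\Delta W+\gamma\Delta G|\gtrsim\frac{\beta^2}{\beta+\gamma}|\Delta x| .$$
Here $\alpha(\beta+\gamma)/\beta^2\le\kappa^{-1}+\kappa^{-2}$, so the term $\alpha\Delta x$ is absorbed when $\kappa$ is large.

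Fix such a $\kappa$. We have shown that
$$|\Delta\Phi_t|\gtrsim(1-t)^j|\Delta x|\qquad(0\le t<1),$$
with $j=2$ in general and $j=1$ under (C).

The velocity $\partial_t\Phi_t$ is bounded and uniformly Lipschitz in $x$. For a large $K'$, define the $i$-th component of $v(y,t)$ by truncating
$$\min_{x\in Q}\Big[\partial_t\Phi_{t,i}(x)+K'(1-t)^{-j}|y-\Phi_t(x)|\Big]$$
to $[-K',K']$. This field is continuous, satisfies (1), and equals $\partial_t\Phi_t(x)$ at $y=\Phi_t(x)$. ∎

We now construct the objects of Lemma 2 with $m=1$, $S=[0,L]$, $U=[-1,1]^{D-1}$ and $G_\#q=\mu$.

#### Step 1: A curve through $M$

If $k=1$, let $g$ parametrize $M$ by arc length, put $M_s=\{g(s)\}$, and go to Step 3.

Let $k\ge2$. Extend $M$ slightly to a manifold $M^+$ without boundary. Write $M=\{b\ge0\}$, where $b$ is smooth on $M^+$ and has $0$ as a regular value. Take $b\equiv1$ if $\partial M$ is empty.

For every small $\delta$, there is a smooth embedded closed curve $g$ in $M$ with the following properties. The constants do not depend on $\delta$.

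1. Every point of $M$ is within $C_0\delta$ of the curve.
2. $b\ge\delta$ on the curve.
3. If $k\ge3$, the curvature of $g$ is bounded.

For $k=2$, take an embedded circle through a finite $\delta$-net of the connected surface $\{b>\delta\}$.

For $k\ge3$, fix a short arc in $M$. For each $y_0\in M$, choose an immersed closed curve in $M$ that runs along this arc and later passes through $y_0$. Translate the piece near $y_0$ in a chart, using a cutoff, and use a half-space chart if $y_0\in\partial M$. This gives such curves through all points of $M$ near $y_0$, with bounded curvature. By compactness, one curvature bound serves all points of $M$.

Concatenate, along the fixed arc, the curves through the points of a $\delta$-net. Push the result inward by the flow of a fixed vector field for a time $O(\delta)$, so that $b\ge2\delta$ on it. Since $k\ge3$, an arbitrarily $C^2$-small perturbation makes it embedded.

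Parametrize $g$ by arc length $s\in[0,L]$.

#### Step 2: The slices

Let $M_s$ be the set of $y\in M$ for which $g(s)$ is a nearest point of the curve. Split
$$H_s=g'(s)^\perp=N_s\oplus V_s,$$
where $N_s$ is tangent to $M$ and $V_s$ is normal to $M$ at $g(s)$. Choose smooth orthonormal frames of these spaces over $[0,L]$.

For small $\xi\in N_s$, let
$$Y_s(\xi)=g(s)+\xi+h_s(\xi),\qquad h_s(\xi)\in V_s,$$
be the point of $M^+$ over $g(s)+\xi$. Uniformly in $\delta$, we have $|h_s(\xi)|\lesssim|\xi|^2$ and $|Dh_s(\xi)|\lesssim|\xi|$.

Every point of $M_s$ is $Y_s(\xi)$ for some $|\xi|\le C_0\delta$. For $|\xi|\le2C_0\delta$, the point $Y_s(\xi)$ lies in $M_s$ exactly when all the functions
$$F_{s'}=\frac{2\langle\xi+h_s(\xi),\,g(s')-g(s)\rangle}{|g(s')-g(s)|^2},\qquad F_\partial=1-\frac{b(Y_s(\xi))}{b(g(s))}$$
are at most $1$. Because $\xi+h_s(\xi)\perp g'(s)$, the function $F_{s'}$ extends smoothly to $s'=s$. Its value there is $F_s=\langle\xi+h_s(\xi),g''(s)\rangle$.

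Write $\xi=r\theta$ with $|\theta|=1$. The $V_s$-component of $g(s')-g(s)$ is $O(|g(s')-g(s)|^2)$, with a constant that depends only on $M$. Hence
$$|r\partial_rF_{s'}-F_{s'}|\lesssim r^2,\qquad|r\partial_rF_\partial-F_\partial|\lesssim r^2/\delta .$$
Fix $\delta$ so small that both quantities are at most $1/4$. If $k\ge3$, also require
$$C_0\delta\max|g''|\le1/4.\tag{8}$$
From now on, constants may depend on $\delta$.

Each of these functions $F$ satisfies
$$r\partial_rF\ge1/4\quad\text{wherever }F\ge1/2.\tag{9}$$
Their maximum is Lipschitz in $(s,\theta,r)$. It vanishes at $r=0$ and exceeds $1$ at $r=2C_0\delta$. By (9), it crosses $1$ exactly once, at a positive Lipschitz radius $r^*(s,\theta)$. Thus
$$M_s=\{Y_s(r\theta):0\le r\le r^*(s,\theta)\}.$$

For $r<r^*$, the nearest point of the curve is unique. So $(s,\theta,r)$ parametrizes $M$ bijectively up to null sets. Differentiating $\langle Y_s-g(s),g'(s)\rangle=0$ gives
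$$\langle\partial_sY_s,g'(s)\rangle=J:=1-F_s ,$$
while the $\xi$-derivatives of $Y_s$ are orthogonal to $g'(s)$. In these coordinates, $\mu$ is therefore
$$\varpi\,J\,r^{k-2}\,dr\,d\theta\,ds,$$
with $\varpi$ positive and Lipschitz. For $k=2$, $d\theta$ is counting measure. For $k\ge3$, (8) gives $J\ge3/4$ on the slices. Denote the mass along a ray by
$$\Gamma(s,\theta,r)=\int_0^r\varpi\,J\,\tilde r^{\,k-2}\,d\tilde r .$$

#### Step 3: Satisfaction of (A) and (C)

The chord and tangent directions of $g$ form a set of dimension at most two. Since $D\ge4$, this is a null set in $S^{D-1}$. After a small rotation of the axes and of the cube, $\pm e_1$ is not among these directions, and $g_1$ is not constant. If $g$ is closed, choose its starting point so that $g_1'(0)<0$.

Let $P$ be the orthogonal projection onto $e_1^\perp$. Set
$$p(s)=Pg(s)+\varepsilon s\,e_1,\qquad n=\frac{g(s')-g(s)}{|g(s')-g(s)|}\quad(s<s').$$
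The vector $n$ extends continuously to the triangle $0\le s\le s'\le L$. It equals $g'(s)$ on the diagonal. For a closed curve, it equals $-g'(0)$ at the corner $(0,L)$. So $|Pn|\gtrsim1$, and
$$\langle\Delta p,n\rangle=|\Delta g|\,|Pn|^2+\varepsilon(s'-s)\,n_1 .$$

Near the corner of a closed curve, $n_1$ is positive and bounded below. Elsewhere, $|\Delta g|\gtrsim s'-s$. For a small fixed $\varepsilon$, it follows that $\langle\Delta p,n\rangle\gtrsim|\Delta s|$ for all pairs.

In particular, $\langle p',g'\rangle>0$. Define
$$a_su=-\frac{\langle(0,u),g'(s)\rangle}{\langle p'(s),g'(s)\rangle}.$$
Then $A_s$ is an isomorphism from $\mathbb R^{D-1}$ onto $H_s$. The vector $n$ is within $O(|\Delta s|)$ of both $g'(s)$ and $g'(s')$. This gives the third condition in (A).

We will choose $G(s,u)\in M_s$. Adding the two nearest-point inequalities then gives $\langle\Delta G,\Delta g\rangle\ge0$. At the corner, $\Delta G\in H_0$ is orthogonal to $n$. So (A) holds.

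For $k\ge3$, inequality (8) and the relation $G(s,u)-g(s)\perp g'(s)$ give
$$\langle\Delta G,\Delta g\rangle\ge|\Delta g|^2-|\Delta s|^2/4 .$$
For $k=1$, the same bound is immediate. This proves (C) when $k\ne2$.

#### Step 4: Matching the mass

For $k=1$, take $G(s,u)=g(s)$, with $q$ proportional to the density of $\mu$ at $g(s)$. Condition (B) is then immediate, and this case is complete.

Let $k\ge2$. Write $A_su=\varrho\theta+\zeta$, where $\varrho\ge0$, $\theta\in N_s$ is a unit vector, and $\zeta\in V_s$. The convex bodies $A_sU\subset H_s$ all contain a ball of radius $2\varrho_0$ about $0$, and they all lie in a ball of radius $\varrho_1$. The Lebesgue mass of $U$ along a ray is
$$\Xi(s,\theta,\varrho)=\frac1{|\det A_s|}\int_0^\varrho\tilde\varrho^{\,k-2}\operatorname{vol}_{D-k}\{\zeta\in V_s:\tilde\varrho\theta+\zeta\in A_sU\}\,d\tilde\varrho .$$
For $\varrho\le\varrho_1$, it satisfies
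$$\Xi\asymp\varrho^{k-1},\qquad0\le\partial_\varrho\Xi\lesssim\varrho^{k-2},\qquad|\nabla_{s,\theta}\Xi|\lesssim\varrho^{k-1}.\tag{10}$$

The first two bounds follow from the two balls. For the third, take $(s,\theta)$ and $(s',\theta')$ at a small distance $\iota$. There is an isometry $H_s\to H_{s'}$, within $O(\iota)$ of the inclusion in $\mathbb R^D$, that sends $\theta$ to $\theta'$ and $V_s$ to $V_{s'}$. Under it, each convex body lies in the $(1+O(\iota))$-dilate of the other. Such a dilation multiplies the integral by at most $(1+O(\iota))^{D-1}$. This proves (10).

Choose a smooth nondecreasing function $\chi$ that vanishes near $0$ and equals $1$ on $[\varrho_0,\infty)$. Set
$$q=q_0+q_1(s,\theta)\chi(\varrho),\qquad\Xi_q(s,\theta,\varrho)=\int_0^\varrho q\,d\Xi .$$
Take $q_0>0$ to be a small constant, and determine $q_1>0$ from
$$\Xi_q(s,\theta,\varrho_1)=\Gamma(s,\theta,r^*).$$
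The right side is positive and Lipschitz. So is $\int\chi\,d\Xi$, by integration by parts and (10). Hence $q$ is a positive Lipschitz probability density on $Z$, and $\Xi_q$ also satisfies (10).

Define $\varphi(s,\theta,\varrho)\in[0,r^*]$ and $G$ by
$$\Gamma(s,\theta,\varphi)=\Xi_q(s,\theta,\varrho),\qquad G(s,u)=Y_s(\varphi\,\theta).\tag{11}$$
The masses agree along every ray, so $G_\#q=\mu$. We claim that
$$\varphi\asymp\varrho,\qquad0\le\partial_\varrho\varphi\lesssim1,\qquad|\nabla_{s,\theta}\varphi|\lesssim\varrho.\tag{12}$$
These bounds make $G$ Lipschitz.

We have $\Gamma\asymp r^{k-1}$, $|\nabla_{s,\theta}\Gamma|\lesssim r^{k-1}$ and $\partial_r\Gamma\asymp Jr^{k-2}$. So $\varphi\asymp\varrho$. The other bounds in (12) follow from (10) and (11) wherever $J$ is bounded below. This settles the claim for $k\ge3$.

#### Step 5: The bounds (12) for surfaces

Let $k=2$, and fix $\theta\in\{\pm1\}$. It remains to bound $\nabla\varphi$ where $J$ is small. By continuity, we may assume that $\varphi<r^*$.

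By (9), $J$ decreases in $r$ at a rate bounded below once $J\le1/2$. Also $J\ge0$ at $r^*$. So $r^*-r\lesssim J$. The remaining mass $\bar\Gamma(s,r)=\Gamma(s,\theta,r^*)-\Gamma(s,\theta,r)$ therefore satisfies
$$\bar\Gamma\lesssim J^2,\qquad|\partial_s\bar\Gamma|\lesssim J,\qquad|\partial_r\bar\Gamma|\asymp J .$$

When $J$ is small enough, so little mass remains that $\varrho>\varrho_0$. Equation (11) then reads
$$\bar\Gamma(s,\varphi)=(q_0+q_1)\,\Theta,\qquad\Theta=\operatorname{vol}\{u\in U:\langle w(s),u\rangle>\varrho\},\tag{13}$$
where $w(s)\ne0$ is defined by $\langle w(s),u\rangle=\langle A_su,\theta\rangle$.

The directions of $w(s)$ trace a smooth curve in the unit sphere of $e_1^\perp$, which has dimension at least two. They do not depend on the choice of axes in $e_1^\perp$. Before Step 4, we rotate these axes and the cube slightly so that $w(s)$ never lies on an axis.

Near a given $s$, two coordinates of $w$ are then nonzero, say $w_1$ and $w_2$. In the volume $\Theta$, integrate first over $u_1$ and $u_2$. The result is a signed sum of the four functions
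$$\frac{(\langle w,u\rangle-\varrho)_+^2}{2w_1w_2},\qquad u_1,u_2\in\{\pm1\}.$$
So $\Theta$ is a nonnegative $C^{1,1}$ function of $(w,\varrho)$ on a neighborhood of the relevant compact set.

A nonnegative $C^{1,1}$ function satisfies $|\nabla\Theta|\lesssim\sqrt\Theta$ on compact subsets of its domain (Glaeser 1963). Here $\sqrt\Theta\lesssim J$. Differentiating (13) gives $J|\nabla\varphi|\lesssim J$, which proves (12).

#### Step 6: Satisfaction of (B)

Fix $s$, and let $E=|\Delta G+\lambda A_s\Delta u|$. The $N_s$-component of this difference is $\psi\theta-\psi'\theta'$, where
$$\psi=\varphi+\lambda\varrho\asymp(1+\lambda)\varrho .$$
Since $|\psi\theta-\psi'\theta'|\ge\psi|\theta-\theta'|/2$, we have $(1+\lambda)\varrho|\Delta\theta|\lesssim E$.

By (12), replacing $\theta$ by $\theta'$ at the first point changes both $\varphi\theta$ and $\lambda\varrho\theta$ by $O(E)$. On a common ray, the increments of $\varphi$ and $\lambda\varrho$ have the same sign. Therefore
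$$|\Delta(\varphi\theta)|+\lambda|\Delta(\varrho\theta)|\lesssim E .$$
The $V_s$-component then gives
$$\lambda|\Delta\zeta|\le E+|\Delta h_s(\varphi\theta)|\lesssim E .$$
Thus $\lambda|A_s\Delta u|\lesssim E$, which is (B).

All hypotheses of Lemma 2 hold, so Theorem 2 is proved. ∎

For a Gaussian truncated to a cube of half-width at least $1$, the map $R$ is a fixed triangular map composed with the coordinatewise distribution functions. These functions are $1$-Lipschitz. This gives the uniform bound on the generator stated in Section 4.1.

### A.3 Proof of Theorem 3

Identify $\mathbb R^2$ with $\mathbb C$. Let $M$ be the spiral $\{re^{iNr}:0\le r\le1\}$, or a thin smooth disc around it. In the second case, make it so thin that $\arg y$ is within $1$ of $N|y|$, modulo $2\pi$, on $M\cap\{|y|\ge1/2\}$.

Suppose that a flow of degree $d$ exists. Choose $x_0$ and $x_1$ in the base support with $|T(x_0)|<1/4$ and $|T(x_1)|>3/4$. The segment between them contains a subsegment $[a,b]$ on which $|T|\ge1/2$, with $|T(a)|=1/2$ and $|T(b)|=3/4$.

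The function $\Phi_t(x)-\Phi_t(x_0)$ is continuous and nonzero on $[a,b]\times[0,1]$. Its argument therefore has total change zero around the boundary of this rectangle. We estimate the change on each side.

- On the side $t=0$, the argument is constant.
- On each of the sides $x=a$ and $x=b$, the function is a complex polynomial in $t$ of degree at most $d$. Each linear factor turns by less than $\pi$, so the argument changes by at most $d\pi$.
- On the side $t=1$, the argument of $T$ changes by at least $N/4-2$. Subtracting $T(x_0)$ alters this change by less than $\pi$.

Hence $N/4\le(2d+1)\pi+2$, which fails for large $N$. ∎

### A.4 Proofs for Section 4

**Corollary 4.** Take $\mu$ from Theorem 1, and rotate the cube as in Theorem 2. The statement for $d=2$ is then Theorem 2.

For $d=1$, suppose that the objective tends to zero along a sequence in $\mathcal V_K$. The flows are $K$-Lipschitz in $t$. For each $t<1$, they are uniformly bi-Lipschitz in $x$ by Grönwall's inequality. They are therefore equicontinuous on $Q\times[0,1]$, and a subsequence converges uniformly.

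In the limit, $\Phi_t$ is injective for $t<1$, the TPR loss is zero, and $(\Phi_1)_\#\nu=\mu$. So $\Phi_1$ is a continuous straight map. This contradicts Theorem 1. ∎

**Corollary 5.** Put $\mu_\sigma=\mu*\mathcal N(0,\sigma^2I)$ and $K=\max(1,\operatorname{Lip}T)$. For small $\sigma$, we have $W_1(\mu_\sigma,\mu)\le\sigma\sqrt D<c_0$. By (3) and (4),
$$K^{-D}\lesssim\mu_\sigma\{\operatorname{dist}(\cdot,M)\ge r/4\}\lesssim e^{-c'/\sigma^2}$$
for some $c'>0$. Since $T(x)=x+v(x,0)$, the claim follows. ∎

**Proposition 6(a).** Suppose that $\langle e,g'\rangle\ge0$ with $|e|=1$. Let $\varphi$ be the increasing $C^1$ map from $\mathcal N(0,1)$ to the law of the parameter under $\mu$. Set $T(x)=g(\varphi(\langle e,x\rangle))$. In an orthonormal basis that starts with $e$, the map $(1-t)x+tT(x)$ is a triangular $C^1$ diffeomorphism for $t<1$. This gives a flow of degree one.

Conversely, let $T$ be the generator of such a flow. Write $T=g\circ f$ with $f:\mathbb R^D\to\mathbb R$ continuous, lifting to the universal cover if $g$ is closed. The tangents at interior parameters of the interval $f(\mathbb R^D)$ are dense among all tangents of the curve.

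If no $e$ exists, finitely many of these tangents positively span $\mathbb R^D$. So do the chords $g(s_{2i-1})-g(s_{2i})$ over short disjoint intervals around their parameters. We may order the endpoints as $s_1>\dots>s_{2l}$, all interior to $f(\mathbb R^D)$. Each $(s_i,g(s_i))$ is a $\rho$-gate for every $\rho>0$. Lemma 1 with $\Omega'=\mathbb R^D$ gives $f\ge s_{2l}$ everywhere, a contradiction. ∎

**Proposition 6(b).** Let $\Sigma$ be compact and connected. At a point of $\Sigma$ with largest first coordinate, attach an arbitrarily small embedded arc $g$. Choose it to be otherwise disjoint from $\Sigma$, with tangents that positively span $\mathbb R^D$.

Choose interior parameters $s_1>\dots>s_{2l}$ as in part (a), and choose $\rho$ as required by Lemma 1. Let $\pi:\mathbb R^D\to\mathbb R$ be continuous, equal to $0$ on $\Sigma$ and to arc length on $g$.

There is $h>0$ such that every compact set $\Sigma'$ sufficiently close to $\Sigma\cup g$ has two properties.

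- It contains points with $\pi>s_1$ and points with $\pi<s_{2l}$.
- Its points with $s_i\le\pi\le s_i+h$ lie within $\rho$ of $g(s_i)$.

If a continuous straight $T$ pushed $\nu$ to a distribution with support $\Sigma'$, Lemma 1 would give $\pi\circ T\ge s_{2l}$ everywhere. This contradicts the first property. ∎

**Proposition 7.** The chord and tangent directions of the manifold form a set of dimension at most $2k$. Since $(m-1)+2k<D-1$, almost every rotation makes them miss $\mathbb R^m\times\{0\}$. Replace $G$ by $OG$ for such a rotation, and write $y=(y',y'')\in\mathbb R^m\times\mathbb R^{D-m}$. The projection to $y''$ then embeds the manifold. So the manifold lies in a graph $y'=\psi(y'')$, where $\psi$ is smooth and compactly supported.

Write $G(s)=(\psi(\phi(s)),\phi(s))$. Apply Lemma 2 with $Z=[0,1]^D$, $q=1$, $R$ the identity, $G(s,u)=G(s)$, and
$$p(s)=(s,0),\qquad a_s=D\psi(\phi(s)).$$
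Condition (B) is immediate.

For (A), let $\bar a$ be the average of $D\psi$ along the segment from $\phi(s)$ to $\phi(s')$. Define $n$ by
$$\langle y,n\rangle=\big\langle y'-\bar a\,y'',\ \Delta s/|\Delta s|\big\rangle .$$
Then $\langle\Delta G,n\rangle=0$ and $\langle\Delta p,n\rangle=|\Delta s|$. Both $a_s-\bar a$ and $a_{s'}-\bar a$ are $O(|\Delta s|)$, which gives the third condition in (A). Lemma 2 provides the required flow. ∎
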